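# Graph topology inference in nonlinear networks with unknown delays and hidden nodes: algorithm and minimax analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In neuroscience, biology or economics, the graph linking a set of agents must often be inferred from recordings of only some of them. When interactions are nonlinear and non-additive, the strength of a link can be measured by the norm of a partial derivative. This paper determines how long a network must be observed to find its links. We consider continuous-time networks with bounded drifts, interactions of Hölder smoothness $\beta\ge2$, independent Brownian noise at each node, at most $d$ inputs per node, and unknown delays in a fixed positive range. Feedback and any number of hidden nodes are allowed, and stationarity is not required. An online algorithm, which examines two finely sampled signals at a time, finds with high probability every directed link of strength at least $\gamma$ among $N$ observed nodes, and no false link. Its observation time is $\gamma^{-p}\log N$, with $p=\max\{6,(4\beta+2)/(\beta-1)\}$, up to a factor polynomial in $d$ and $\log(1/\gamma)$. A lower bound shows that this exponent is optimal for every $d\ge3$.

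**Index Terms:** hidden nodes, minimax rate, nonlinear topology inference, partial derivatives, stochastic delay equations.

## I. Introduction

Brain regions, genes and economic agents act on one another through a directed graph that is seldom known. Their interactions may be non-additive and delayed, and many agents are never recorded. Moscu, Borsoi, Richard and Bermudez [1] address the first two difficulties by letting each signal depend on current and lagged values of the others through an arbitrary smooth function. They define a link by a nonzero partial derivative, and estimate its norm with an online kernel algorithm. Their analysis models the convergence of the filter coefficients for a fixed dictionary. It leaves open how much data is needed to recover the graph.

The present paper answers this question for a continuous-time version of that model, with positive delays, bounded smooth drifts and independent noise at each node. Up to a factor polynomial in the number $d\ge3$ of inputs per node and in $\log(1/\gamma)$, the necessary and sufficient observation time for links of small strength $\gamma$ is
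$$
\gamma^{-p}\log N,\qquad p=\max\Big\{6,\ \frac{4\beta+2}{\beta-1}\Big\}. \tag{1}
$$
The exponent does not depend on $d$, so the problem has no curse of dimensionality. The interaction functions are never estimated, and their other arguments need not be observed. Smoothness stops helping at $\beta=4$. Beyond this point, the hardest links are those that hidden relay nodes almost cancel.

### A. Prior works

Derivative norms were used for nonparametric variable selection in [2], on which [1] builds. In a related nonparametric model without dynamics, variable selection requires a sample size exponential in the number of relevant variables [3].

For dynamic networks, recovery guarantees are available for linear diffusions under an incoherence condition [4], and for sparse additive autoregressions [5]. A structured class of nonlinear couplings is treated in [6]. Nonparametric tests such as [7], [8] regress on the history of the conditioning processes, which must therefore be observed.

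Two works are closest to ours. Zhang, Chen, Mi and Hu [9] show, by derivation and simulation, that fast noise reveals the intensity and the delay of a link in the correlations of two signals, even when all other nodes are hidden. This idea is our starting point. Such correlations average a signed derivative, however, and the average can vanish for a non-additive interaction. Gaitonde, Moitra and Mossel [10] learn higher-order binary Markov random fields from Glauber dynamics, also with hidden nodes. We borrow their device of multiplying two nearby local estimates to remove an unknown sign.

To our knowledge, no earlier work gives a finite-time guarantee or a minimax exponent for non-additive delayed networks with hidden nodes. Our proofs also use Gaussian integration by parts [11] and Ingster's method of random signs [12].

### B. Notations and definitions

Boldface letters denote vectors and calligraphic letters denote sets. The Euclidean norm is $|\cdot|$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The largest integer power of two not exceeding $x$ is $\lfloor x\rfloor_2$.

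The network has finitely many nodes, of which $N\ge2$ are observed. We write $a_{nm}=1$ if there is a link from $m$ to $n$, and $a_{nm}=0$ otherwise.

### C. Paper outline

Section II states the model and the two theorems, and Section III gives the algorithm. Section IV analyzes it and Section V proves the lower bound. Section VI concludes. Two lemmas are proved in the appendices.

## II. Local problem formulation

Each node $n$ has a set $\mathcal I_n$ of inputs. Input $e$ has a source node $m_e$ and a delay $\theta_e$. With $\mathbf x_n(t)=\mathrm{col}\{y_{m_e}(t-\theta_e)\}_{e\in\mathcal I_n}$, the signals obey
$$
dy_n(t)=\big[f_n^0(y_n(t))+f_n(\mathbf x_n(t))\big]dt+dw_n(t),\qquad t\ge0. \tag{2}
$$
Here $f_n^0$ describes the node's own dynamics and $f_n$ its interactions. The functions, sources and delays are all unknown.

Inputs on which $f_n$ does not depend are discarded, and $a_{nm}=1$ if some remaining input has source $m$. The strength of this link over $[0,T]$ is given by the time-continuous form of the empirical derivative norm of [1]:
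$$
\Delta_{nm}^2=\sum_{e\in\mathcal I_n:\,m_e=m}\frac1T\int_0^T\big(\partial_ef_n(\mathbf x_n(t))\big)^2dt. \tag{3}
$$

Fix $d\ge1$, $\beta\ge2$, $L\ge2$ and $0<\theta_0\le1/3$. The following assumptions apply to all nodes, observed or hidden.

- **A1)** Each node has at most $d$ inputs, with delays in $[\theta_0,1]$. Two inputs of a node that share a source have delays at least $\theta_0$ apart.
- **A2)** The function $f_n$ and its partial derivatives up to order $\lfloor\beta\rfloor$ are continuous and bounded by $L$. If $\beta$ is not an integer, those of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $L$. The function $f_n^0$ and its first three derivatives are continuous and bounded by $L$.
- **A3)** The $w_n$ are independent standard Brownian motions. The history on $[-1,0]$ is continuous and independent of them, and is otherwise arbitrary.

Equation (2) then has a unique solution, constructed on successive intervals of length $\theta_0$.

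**Theorem 1.** *Assume A1–A3, let $\gamma,\delta\in(0,1)$, and let $p$ be given by (1). There is a constant $C$, depending only on $L$ and $\theta_0$, with the following property. If the integer $T$ satisfies*
$$
T\ge\{(d+1)\log(4/\gamma)\}^{C}\,\gamma^{-p}\log(N/\delta),
$$
*then, with probability at least $1-\delta$, the algorithm of Section III satisfies, for all observed $m\ne n$:*

1. *if $a_{nm}=0$, then $\hat a_{nm}=0$;*
2. *if $\Delta_{nm}\ge\gamma$, then $\hat a_{nm}=1$;*
3. *every lag reported for $(m,n)$ is within $\gamma^{2/3}$ of the delay of an input from $m$ to $n$.*

*The decision for $(m,n)$ uses samples of $y_m$ and $y_n$ only. The sampling rate and the number of operations per pair and per unit time are polynomial in $d$ and $1/\gamma$.*

In particular, on this event the observed subgraph is recovered exactly whenever all its links have strength at least $\gamma$.

**Theorem 2.** *Let $d\ge3$ and $N\ge17$. There are $c,\gamma_0,T_0>0$, depending only on $\beta$, such that the following holds for $\gamma\le\gamma_0$ and*
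$$
T_0\le T\le c\,\gamma^{-p}\log N.
$$
*For every estimator based on the continuous paths of the observed nodes on $[0,T]$, there is a network satisfying A1–A3, with at most two hidden nodes, for which property 1 or 2 fails with probability at least $0.4$.*

The proofs are presented in Sections IV and V.

## III. An online algorithm

Fix an ordered pair $(m,n)$, a step $h$ and a trial lag $\theta$. Define
$$
U_k(t)=\frac{y_k(t+3h)-3y_k(t+2h)+3y_k(t+h)-y_k(t)}{\sqrt h},\qquad
\xi(t)=\frac{U_m(t-\theta)\,U_n(t)}{h}. \tag{4}
$$
Informally, when $\theta$ is close to the delay of an input $e$ from $m$, $\xi(t)$ is the sum of three terms. The first is a multiple of $\partial_ef_n(\mathbf x_n(t))$. The second, of order $h$, is due to relays and common causes. The third is noise of order $1/h$.

The product $\xi(t)\xi(t+s)$ removes the sign of the derivative if $s$ is small enough. Small separations $s$ provide few products to average, which calls for a large $h$, whereas the relay term calls for a small one. The algorithm resolves this conflict by comparing different separations, since the relay term varies slowly and nearly cancels in the comparison.

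Set
$$
\ell_*=\gamma^{2/(\min\{\beta,4\}-1)},\qquad \varepsilon=\{(d+1)\log(4/\gamma)\}^{-C_0},
$$
where $C_0=C_0(L,\theta_0)$ is large. Note that $\gamma^4\ell_*^3=\gamma^p$ and $\ell_*^3\le\gamma^2$. The scales and steps are
$$
\ell_j=2^j\lfloor\varepsilon^2\ell_*\rfloor_2,\qquad
h_j=\big\lfloor\varepsilon\min\{\ell_0,\gamma/\sqrt{\ell_j}\}\big\rfloor_2,\qquad 0\le j\le J, \tag{5}
$$
where $J$ is the last index with $\ell_J\le\theta_0/8$. Let $Q_0=16(d+1)^4$ and $Q=\lfloor10Q_0\rfloor_2$. Split $[\ell_j,2\ell_j)$ into $Q$ equal intervals, called the *groups of scale $j$*.

For each level $j$, take $h=h_j$, and for each $\theta\in h\mathbb Z\cap[\theta_0/2,1]$ proceed as follows.

1. For each group $\mathcal S$ of scale $j$ or $j+1$, and each $i=3,\dots,T-1$, compute
$$
X_i=\frac{h}{|\mathcal S\cap h\mathbb Z|}\sum_{s\in\mathcal S\cap h\mathbb Z}\ \sum_{\substack{t\in h\mathbb Z\\ i\le t\le i+1-s-3h}}\xi(t)\xi(t+s). \tag{6}
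$$
2. Clip $X_i$ to $[-\Theta,\Theta]$, with $\Theta=\varepsilon^{-10}\gamma^{-2}\ell_*^{-3}$. Update the running average $\hat C(\mathcal S)$ of the clipped values.
3. At time $T$, list the $2Q$ numbers $\hat C(\mathcal S)$. At level $J$, use $Q$ zeros for the missing scale $J+1$. Delete the $Q_0$ largest and the $Q_0$ smallest entries. Report $\theta$ if the range of the remaining entries exceeds $\sqrt\varepsilon\,\gamma^2$.

Set $\hat a_{nm}=1$ if any lag is reported. All samples lie on the grid $h_J\mathbb Z$, so the sampling and computational costs are as stated in Theorem 1.

## IV. Theoretical analysis

### A. Conventions

We may assume $\beta\le4$, since A2 for $\beta>4$ implies A2 for $\beta=4$. The letter $K$ denotes a quantity $\{(d+1)\log(4/\gamma)\}^C$, with $C$ depending only on $L$ and $\theta_0$. It may change from line to line and never depends on $\varepsilon$. The constant $C_0$ is chosen last.

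We write $X=O(\alpha)$ if $\|X\|_q\le K\alpha$ for each fixed $q$, uniformly in the nodes and times involved. Only finitely many $q$ are needed. Lemmas 1–4 concern the block $[3,4]$ and hold for every law of the initial history.

### B. Relating the statistic to the derivative

Let $\psi$ equal $1,-2,1$ on $[0,1),[1,2),[2,3)$ and zero elsewhere, and let $\Psi(v)=\int_0^v\psi$. Both functions are supported in $[0,3]$ and have zero integral.

At most one input $e$ of $n$ has source $m$ and $|\theta_e-\theta|\le3h$. If it exists, put $g=\partial_ef_n$, write $g(t)=g(\mathbf x_n(t))$ and $\nabla g(t)=(\nabla g)(\mathbf x_n(t))$, and define
$$
x=\frac{\theta_e-\theta}h,\qquad
\kappa=\int\psi(v)\Psi(v-x)\,dv,\qquad
\bar g(t)=\int\psi(v)\Psi(v-x)\,g(t+hv)\,dv.
$$
Otherwise put $g=\bar g=\kappa=0$. Direct integration gives $-\kappa=6x-5x^2$ on $[0,1]$ and $-\kappa=1-4(x-1)+\frac52(x-1)^2$ on $[1,2]$. Hence
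$$
\kappa^2\ge1/4\qquad\text{if }0.1\le x\le1.1. \tag{7}
$$

**Lemma 1.** *Let $h\le\theta_0/100$ and $\theta\in[\theta_0/2,1]$. There are a process $B$ and a set $\mathcal X$ of at most $8(d+1)^4$ real numbers such that the following holds for $3\le t<t'=t+s\le4-3h$. First, $B=O(h)$, and $B(t')-B(t)=O(h\sqrt s)$ if $s\ge h$. Second, if $s\le\theta_0/4$ and $\mathrm{dist}(s,\mathcal X)>3h$, then*
$$
\big|\mathbb E\{\xi(t)\xi(t')\}-\mathbb E\{(\bar g+B)(t)\,(\bar g+B)(t')\}\big|\le K(h^3+h^2\Gamma), \tag{8}
$$
*where $\Gamma$ is the supremum of $\|g(u)\|_2+\|\nabla g(u)\|_2$ over $[t,t+3h]\cup[t',t'+3h]$.*

*Proof.* See Appendices A and B. ∎

The next lemma is the only place where smoothness of $f_n$ beyond order two is used.

**Lemma 2.** *Let $\nu(t)=\|g(t)\|_2+\gamma$. For $t,t+u\in[3,4]$ with $|u|\le\ell_*$,*
$$
\|g(t+u)-g(t)\|_2\le K\sqrt{|u|/\ell_*}\;\nu(t),\qquad \|\nabla g(t)\|_2\le K\ell_*^{-1/2}\nu(t).
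$$

*Proof.* See Appendix C. ∎

### C. Mean analysis

Define
$$
\bar\Delta^2=\int_3^4\mathbb E\,g(t)^2dt,\qquad \Omega=\int_3^4\nu(t)^2dt,\qquad R(s)=\int_3^{4-s}\mathbb E\{g(t)g(t+s)\}\,dt.
$$
Then $\gamma^2\le\Omega\le2\bar\Delta^2+2\gamma^2$. Let $R(\mathcal S)$ be the average of $R$ over the interval $\mathcal S$.

**Lemma 3.** *Every group of scale $0$ satisfies $R(\mathcal S)\ge\bar\Delta^2-K\varepsilon\Omega$. Moreover, for each level $j$ and lag $\theta$ there is a number $\mu$, equal to zero if $j=J$, such that*
$$
|\mathbb EX_3-\kappa^2R(\mathcal S)-\mu|\le K\varepsilon\Omega \tag{9}
$$
*for all but at most $Q_0$ of the groups used at that level.*

*Proof.* By Lemma 2, $\nu$ changes by at most a factor of two over a distance $\ell_*/K$. Therefore
$$
h\sum_t\nu(t)^2\le K\Omega,\qquad \sup\nu^2\le K\Omega/\ell_*, \tag{10}
$$
where the sum is over the full grid $h\mathbb Z\cap[3,4-3h]$.

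Recall that $\ell_0\le\varepsilon^2\ell_*$. Consider an integral or a Riemann sum of products of two values of $g$. By Lemma 2, (10) and the Cauchy–Schwarz inequality, moving the time arguments by at most $4\ell_0$ changes its mean by at most $K\varepsilon\Omega$. The same holds for removing an interval of length at most $4\ell_0$. This proves the first claim. It also shows that the terms $\bar g(t)\bar g(t+s)$, averaged as in (6), have mean within $K\varepsilon\Omega$ of $\kappa^2R(\mathcal S)$.

Groups have length at least $8h$ once $\varepsilon\le1/(8Q)$. Thus at most $2|\mathcal X|\le Q_0$ groups come within $3h$ of $\mathcal X$, and (8) applies to all the others. By (5),
$$
h^{3/2}\le h\sqrt s\le2\varepsilon\gamma.
$$
Lemma 2 gives $\sqrt h\,\Gamma\le K(\nu(t)+\nu(t'))$. The errors in (8) therefore contribute at most $K\varepsilon\Omega$.

It remains to treat the terms containing $B$. In $B(t)\bar g(t')$ and $\bar g(t)B(t')$, move the argument of $B$ to that of $\bar g$, and then complete the sum to the full grid. By Lemma 1, (10) and the Cauchy–Schwarz inequality, each operation costs at most $Kh\sqrt{s\Omega}$. Next, write
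$$
2B(t)B(t')=B(t)^2+B(t')^2-(B(t')-B(t))^2.
$$
Dropping the last term and completing the sums costs at most $Kh^2s$. This proves (9) with
$$
\mu=h\sum_t\mathbb E\{2B(t)\bar g(t)+B(t)^2\},
$$
which does not depend on the group. If $j=J$, then $h\le K\varepsilon\gamma$, so $|\mu|\le K\varepsilon\Omega$ and $\mu$ can be replaced by zero. ∎

### D. Mean square analysis

**Lemma 4.** *Every statistic (6) satisfies $\mathbb EX_3^2\le\Sigma:=\varepsilon^{-9}\ell_*^{-3}$.*

*Proof.* Let $Z_k(t)$ be defined as $U_k(t)$, with $w_k$ in place of $y_k$. The drift varies by $O(\sqrt h)$ over an interval of length $3h$, and $\int\psi=0$. Hence $U_k=Z_k+O(h)$, and
$$
\xi(t)\xi(t+s)=h^{-2}Z_m(t-\theta)Z_m(t+s-\theta)Z_n(t)Z_n(t+s)+O(1/h).
$$
The processes $Z_m$ and $Z_n$ are independent and Gaussian, and their values at distance at least $3h$ are independent. Since $s\ge3h$, Wick's formula shows that each product of four $Z$'s in (6) is orthogonal to all but a bounded number of the others.

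With $n_{\mathcal S}=|\mathcal S\cap h\mathbb Z|\ge\ell_j/(Qh)$, there are at most $n_{\mathcal S}/h$ such products. Consequently
$$
\mathbb EX_3^2\le K\big(h^{-3}n_{\mathcal S}^{-1}+h^{-2}\big)\le\frac K{h_j^2\ell_j}\le K\varepsilon^{-8}\ell_*^{-3}\le\Sigma.\qquad∎
$$

### E. Proof of Theorem 1

*Concentration.* Let $\mathcal F_t$ be the history of the whole network up to time $t$. Given $\mathcal F_{i-3}$, the shifted process again satisfies A1–A3. Thus $\mathbb E\{X_i^2\mid\mathcal F_{i-3}\}\le\Sigma$, and clipping changes the conditional mean by at most $\Sigma/\Theta=\varepsilon\gamma^2$.

Along each residue class of $i$ modulo four, the clipped and conditionally centered variables are martingale differences. For differences bounded by $b$, with total conditional variance at most $v$, Freedman's inequality [13] bounds the probability of a deviation $z$ by $2\exp\{-z^2/(2v+2bz/3)\}$. It gives
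$$
\Big|\hat C(\mathcal S)-\frac1{T-3}\sum_i\mathbb E\{X_i\mid\mathcal F_{i-3}\}\Big|\le2\varepsilon\gamma^2, \tag{11}
$$
except with probability $8\exp(-cT\varepsilon^{11}\gamma^p)$, where $c$ is absolute. The same bound holds for the averages of the bounded variables $\int_i^{i+1}(\partial_ef_n)^2dt$.

For the observed nodes there are at most $N^2(\varepsilon\gamma)^{-C}$ such averages, with $C$ absolute. If $T\ge\varepsilon^{-12}\gamma^{-p}\log(N/\delta)$, all the bounds hold together with probability at least $1-\delta$.

Fix a realization in this event. The average of conditional means in (11) equals $\mathbb EX_3$ for a network whose initial history is drawn uniformly from the $T-3$ realized histories. We apply Lemma 3 to this initial law.

*No false report.* Suppose that no input from $m$ to $n$ has its delay within $3h_j$ of $\theta$. Then $g=0$ and $\Omega=\gamma^2$. All but $Q_0$ entries of the list are within $K\varepsilon\gamma^2$ of $\mu$, so the trimmed range is below $\sqrt\varepsilon\,\gamma^2$. Since $3h_j\le\ell_*\le\gamma^{2/3}$, properties 1 and 3 follow.

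*Detection.* Suppose that $\Delta_{nm}\ge\gamma$. Some input $e$ contributes at least $\gamma^2/d$ to (3). For $g=\partial_ef_n$,
$$
\bar\Delta^2\ge\gamma^2/d-3L^2/T-2\varepsilon\gamma^2\ge\gamma^2/(2d),
$$
and hence $\Omega\le6d\bar\Delta^2$.

Let $\rho_j$ be a median of $R(\mathcal S)$ over the groups of scale $j$, and put $\rho_{J+1}=0$. Lemma 3 gives $\rho_0\ge\bar\Delta^2/2$. Some level $j$ therefore satisfies
$$
\rho_j-\rho_{j+1}\ge\frac{\bar\Delta^2}{2(J+1)}.
$$
At this level, choose a lag for which (7) holds. Since $Q/2-Q_0>Q_0$, more than $Q_0$ entries of the list are at least $\kappa^2\rho_j+\mu-K\varepsilon\Omega$. Likewise, more than $Q_0$ entries are at most $\kappa^2\rho_{j+1}+\mu+K\varepsilon\Omega$. Using $J+1\le K\varepsilon^{-1/4}$, the trimmed range is at least
$$
\frac{\bar\Delta^2}{8(J+1)}-K\varepsilon\bar\Delta^2\ \ge\ \frac{\varepsilon^{1/4}\gamma^2}K\ >\ \sqrt\varepsilon\,\gamma^2
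$$
when $C_0$ is large enough. This proves property 2. ∎

## V. Optimality of the observation time

In this section, $C$ and $c$ depend only on $\beta$.

### A. Signal model

Node $n=N$ is the target. Nodes $1,\dots,N-1$ are independent Brownian motions, and one of them, $m$, chosen uniformly, is linked to the target. All $f_k^0$ vanish and the target has zero history. The Brownian motions used for the other nodes start at time $-2$ from independent uniform points of $[0,2\pi]$, which supplies their histories.

In both constructions below, a hidden phase changes the sign of the link.

**Lemma 5.** *Let $v$ be a Brownian motion with variance $\omega^2\ge1$ per unit time, uniform modulo $2\pi$ at time $0$, and independent of $y_1,\dots,y_{N-1}$ and $w_n$. Let $\mathcal G$ consist of the paths of $y_1,\dots,y_{N-1}$ and $\sin v$. Let $r_0,r_1,r_2$ be bounded processes determined by $\mathcal G$, with $|r_1|,|r_2|\le|\eta|$ for a process $\eta$ determined by $y_1,\dots,y_{N-1}$. The Kullback–Leibler divergence of the law of $(\mathcal G,y_n)$ under*
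$$
dy_n=(r_0+r_1+r_2\,\mathrm{sign}\cos v)\,dt+dw_n
$$
*from its law under $dy_n=r_0\,dt+dw_n$, on $[0,T]$, is at most*
$$
\mathbb E\int_0^Tr_1^2\,dt+CT\omega^{-2}\sup_t\mathbb E\,\eta(t)^4.
$$

*Proof.* The reflection $v\mapsto\pi-v$ preserves $\sin v$ and fixes the zeros of $\cos v$ modulo $2\pi$. Given $\mathcal G$, the signs on the excursion intervals of $\cos v$ are thus independent and uniform. The conditional divergence is a sum over these intervals.

On one interval, with $L^2$ inner product $\langle\cdot,\cdot\rangle$, the second moment of the likelihood ratio is
$$
\frac14\sum_{\sigma,\sigma'=\pm1}e^{\langle r_1+\sigma r_2,\,r_1+\sigma'r_2\rangle}
\le e^{\langle r_1,r_1\rangle}\cosh(2\langle r_1,r_2\rangle)\cosh\langle r_2,r_2\rangle.
$$
The divergence is at most the logarithm of this moment, hence at most $\langle r_1,r_1\rangle+3\langle\eta,\eta\rangle^2$.

Two times $t,t'$ lie in the same interval only if $v$ stays in an interval of length $\pi$ between them. This has probability at most $Ce^{-c\omega^2|t-t'|}$. Summing over the intervals and using the independence of $\eta$ and $v$ gives the result. ∎

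### B. Rapidly oscillating interactions

Take one hidden Brownian node $k$ and set
$$
f_n=\alpha\omega^{-\beta}\cos\big(\omega y_k(t-\theta_0)\big)\sin\big(\omega y_m(t-\theta_0)\big),\qquad
\omega=\big\lfloor(\alpha/(3\gamma))^{1/(\beta-1)}\big\rfloor.
$$
A small constant $\alpha=\alpha(\beta)\le1$ ensures A2. Apply Lemma 5 with $v=\omega y_k(\cdot-\theta_0)$, $r_0=r_1=0$ and $\eta=\omega^{-\beta}$. The divergence is at most
$$
CT\omega^{-4\beta-2}\le CT\gamma^{(4\beta+2)/(\beta-1)}. \tag{12}
$$

### C. Hidden relays

Let now $h=3\gamma/\alpha$, and take two hidden relays
$$
y_k(t)=\int_{-2}^{t-\theta_0}\sin y_m(u)\,du+w_k(t),\qquad
y_l(t)=\int_{-2}^{t-\theta_0-h}\sin y_m(u)\,du+w_l(t).
$$
The target has three inputs:
$$
f_n=\alpha\sin\big(y_l(t-\theta_0)-y_k(t-\theta_0)+h\sin y_m(t-2\theta_0)\big).
$$
Assumptions A1–A3 hold for small $\alpha$ and $\gamma$. Along the trajectory, $f_n=\alpha\sin(v+\eta)$, where $v=(w_l-w_k)(\cdot-\theta_0)$ and
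$$
\eta(t)=\int_{t-2\theta_0-h}^{t-2\theta_0}\big[\sin y_m(t-2\theta_0)-\sin y_m(u)\big]du.
$$
Thus $|\eta|\le2h$ and $\mathbb E\eta^4\le Ch^6$: the relays cancel the direct link up to a term of size $h^{3/2}$.

Apply Lemma 5 with $\omega^2=2$ and
$$
r_0=\alpha\sin v,\qquad r_1=\alpha\sin v\,(\cos\eta-1),\qquad r_2=\alpha|\cos v|\sin\eta.
$$
Since $r_1^2\le\eta^4$, the divergence is at most
$$
CTh^6\le CT\gamma^6. \tag{13}
$$

### D. Proof of Theorem 2

Use the first construction if $\beta\le4$ and the second otherwise. In each case the reference law does not depend on $m$. By (12) or (13), the mutual information between $m$ and the observations is at most $CT\gamma^p$. Fano's inequality bounds the probability of identifying $m$ by
$$
\frac{CT\gamma^p+\log2}{\log(N-1)}\le\frac12,
$$
provided that the constant $c$ in the theorem is small.

In both constructions, $\Delta_{nm}^2/(9\gamma^2)$ is at least the time average of $\cos^2v\,\cos^2v'$, less $C\gamma$, where $v'$ is a second, independent Brownian phase. This average has mean $1/4$ and variance at most $C/T$. Hence $\Delta_{nm}\ge\gamma$ with probability at least $0.9$ when $T\ge T_0$ and $\gamma\le\gamma_0$.

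On that event, properties 1 and 2 identify $m$. Averaged over $m$, they therefore hold together with probability at most $0.6$. ∎

## VI. Conclusion

For networks satisfying A1–A3, the derivative criterion of [1] can be tested from two signals at a time, without knowing the delays or observing the rest of the network. For $d\ge3$, the optimal exponent of $1/\gamma$ in the observation time is $10$ for $\beta=2$, $7$ for $\beta=3$, and $6$ for all $\beta\ge4$. The number of inputs costs only a polynomial factor, and the number of hidden nodes does not enter the bound.

The powers of $d$ and $\log(1/\gamma)$ were not optimized, and no claim is made about performance on short recordings. Instantaneous links, unbounded drifts, measurement noise and a fixed sampling rate are outside the scope of the theorems.

## Appendix A: Response of the network to its noise

Add to $\mathcal I_k$ an input with source $k$ and delay $0$, which carries $f_k^0$, and call the result $\mathcal I_k^+$. Inputs with the same source still have delays at least $\theta_0$ apart.

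Let $b_k(u)$ be the total drift of node $k$ at time $u$. Let $c_e(u)$ and $c_{ee'}(u)$ be its first and second partial derivatives with respect to the inputs. All are bounded. On $[1,5]$, the increments of $b_k$ and $c_e$ over a duration $s$ are $O(\sqrt s)$. All times below are at most $5$.

**Linear systems.** Suppose that $r_l=0$ before time $0$ and
$$
r_l(u)=\sigma_l(u)+\int_0^u\sum_{e\in\mathcal I_l^+}c_e(v)\,r_{m_e}(v-\theta_e)\,dv, \tag{14}
$$
with any coefficients bounded by $L$. Let $\bar r_i$ be the supremum of $\|r_l(u)\|_q$ over all $l$ and $u\le i\theta_0$, and let $\bar\sigma=\sup_{l,u}\|\sigma_l(u)\|_q$. Gronwall's inequality gives $\bar r_{i+1}\le e^{5L}(\bar\sigma+5dL\bar r_i)$. Iterating, $\sup\|r_l(u)\|_q\le K\bar\sigma$. The same argument applies pathwise.

**First variations.** Write $W(t)=[t,t+3h]$. A *bump* on node $k$ is a Lipschitz function $\varphi$, supported in some $W(t_0)\subset[1,4]$, with $|\varphi|\le3\sqrt h$. Let $\zeta=\int\dot\varphi\,dw_k$, and let $D_\zeta$ denote differentiation along the shift $w_k\mapsto w_k+z\varphi$. Gaussian integration by parts gives
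$$
\mathbb E\{\zeta F\}=\mathbb E\{D_\zeta F\}. \tag{15}
$$
This identity plays the role of the derivative-reproducing property in [1]. By A2, the solution is twice continuously differentiable along such shifts, with bounded derivatives. This justifies each use of (15) below.

Differentiating (2) gives
$$
D_\zeta y_l(u)=\mathbf 1_{l=k}\,\varphi(u)+\int_0^uD_\zeta b_l,\qquad
D_\zeta b_l(u)=\sum_ec_e(u)D_\zeta y_{m_e}(u-\theta_e).
$$
The integral solves (14) with forcing $\sigma_l(u)=\sum_{e:\,m_e=k}\int_0^uc_e(v)\varphi(v-\theta_e)dv$. Hence
$$
D_\zeta y_l=\mathbf 1_{l=k}\,\varphi+O(h^{3/2}). \tag{16}
$$

If $\int\varphi=0$, then $\bar\varphi(u)=\int_0^u\varphi$ is also supported in $W(t_0)$. Freezing $c_e$ in $\sigma_l$ costs $O(h^2)$, so $\int\|\sigma_l\|_q\,du\le Kh^2$. Applying the bound for (14) to $r_l-\sigma_l$ yields
$$
D_\zeta y_l(u)=\mathbf 1_{l=k}\,\varphi(u)+\sum_{e\in\mathcal I_l^+:\,m_e=k}c_e(t_0+\theta_e)\,\bar\varphi(u-\theta_e)+O(h^2). \tag{17}
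$$

**Second variations.** For two bumps, $D_\zeta D_{\zeta'}y_l$ solves (14) with forcing $\int_0^uS_l$, where
$$
S_l(u)=\sum_{e,e'}c_{ee'}(u)\,D_\zeta y_{m_e}(u-\theta_e)\,D_{\zeta'}y_{m_{e'}}(u-\theta_{e'}). \tag{18}
$$
Expand each product using (16). The product of the two bumps has integral $O(h^2)$, and every other term has integral $O(h^3)$. Thus
$$
D_\zeta D_{\zeta'}y_l=O(h^2). \tag{19}
$$
If the bumps are on the same node and their windows are shifted by $s\in(3h,\theta_0/4]$, the product of the bumps vanishes by A1. In this case,
$$
D_\zeta D_{\zeta'}y_l=O(h^3). \tag{20}
$$

## Appendix B: Proof of Lemma 1

For a process $r$, define $[r]_t=h^{-3/2}\int\psi((u-t)/h)\,r(u)\,du$. Since $\int\psi=0$,
$$
r(u)-r(t)=O(\alpha)\text{ on }W(t)\quad\Longrightarrow\quad[r]_t=O(\alpha/\sqrt h). \tag{21}
$$
Write
$$
U=U_m(t-\theta)=Z+hV,\qquad U_n(t)=\tilde Z+hY,
$$
where $Z=Z_m(t-\theta)$, $\tilde Z=Z_n(t)$, $V=[b_m]_{t-\theta}$ and $Y=[b_n]_t$. By (21), $V$ and $Y$ are $O(1)$. Primes denote the same quantities at time $t'$. Put $D=D_Z$ and $D'=D_{Z'}$. The bump of $Z$ is $\varphi(u)=\sqrt h\,\Psi((u-t+\theta)/h)$, which has zero integral.

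For $e\in\mathcal I_m^+$, let
$$
\zeta_e=[w_{m_e}(\cdot-\theta_e)]_{t-\theta}=-h^{-1/2}\int\Psi\Big(\frac{u-t+\theta+\theta_e}h\Big)dw_{m_e}(u).
$$
Since $\int\Psi=0$, this variable corresponds to a bump supported in $W(t-\theta-\theta_e)$. Taylor's formula gives
$$
V=\sum_{e\in\mathcal I_m^+}c_e(t-\theta)\,\zeta_e+O(\sqrt h). \tag{22}
$$
Below, $\zeta$ and $\zeta'$ stand for any $\zeta_e$ and any $\zeta'_{e'}$.

**Step 1: exceptional separations.** A *chain* from a node is a sequence of inputs in which the first belongs to that node and each later one belongs to the source of the previous one. Let $\mathcal P$ be the set of total delays of chains of length three from $m$ or $n$. The zero-delay inputs are allowed, so $\mathcal P$ also covers shorter chains, and $|\mathcal P|\le2(d+1)^3$. Define
$$
\mathcal X=\{\pm(\theta_e-\tau+\iota\theta):\ e\in\mathcal I_m^+,\ \tau\in\mathcal P,\ \iota\in\{0,1\}\}.
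$$
This set contains $0$ and has at most $8(d+1)^4$ elements.

In Steps 1–5, assume that $s\le\theta_0/4$ and $\mathrm{dist}(s,\mathcal X)>3h$. The supports of the bumps of $Z'$ and $\zeta'$ then avoid $W(t-\tau)$ and $W(t-\theta-\tau)$ for all $\tau\in\mathcal P$. The same holds with $t$ and $t'$ exchanged.

**Step 2: cross derivatives.** Say that a node and time $(l,u)$ are at *depth $i$* for $Y$ if a chain of length $i$ from $n$ has last source $l$ and total delay $\tau$, with $u\in W(t-\tau)$. Define depth for $V$ in the same way, starting from $m$ and $t-\theta$. By Step 1, (16) and (17), at depths one and two,
$$
D'y_l(u)=O(h^2),\qquad D_{\zeta'}y_l(u)=O(h^{3/2}). \tag{23}
$$
Also, (21) gives the following rule:
$$
r_l=O(\alpha),\ \ \dot r_l=O(\alpha/\sqrt h)\ \text{ at depth one}\quad\Longrightarrow\quad\Big[\sum_ec_e\,r_{m_e}(\cdot-\theta_e)\Big]_t=O(\alpha). \tag{24}
$$
The time derivative of $D'y_l$ at depth one is a combination of values at depth two. Hence (21), (23) and (24) give
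$$
D'Y,\ D'V=O(h^2),\qquad D_{\zeta'}Y,\ D_{\zeta'}V=O(h). \tag{25}
$$

A second derivative of $Y$ is the sum of $[S_n]_t$ and a term of the form (24), with $r$ the second variation of $y$. For $DD'Y$, (20) gives $r_l=O(h^3)$. At depth one, (18) and (23) give $\dot r_l=O(h^{5/2})$. This term is therefore $O(h^3)$.

On $W(t)$, the bump of $Z$ can enter $S_n$ only through the input that defines $g$. The corresponding coefficients $c_{ee'}$ are zero or entries of $\nabla g$. Thus
$$
S_n=O(h^{7/2})+|\nabla g|\,O(h^{5/2}).
$$
For $D_{\zeta'}DY$, the same argument with (19) gives $r_l,\dot r_l=O(h^2)$ and $S_n=O(h^3)+|\nabla g|\,O(h^2)$. For $D_{\zeta'}D_\zeta Y$, both $r_l$ and $S_n$ are $O(h^2)$. By Hölder's inequality,
$$
\|DD'Y\|_{3/2}\le K(h^3+h^2\Gamma),\quad
\|D_{\zeta'}DY\|_{3/2}\le K(h^2+h^{3/2}\Gamma),\quad
D_{\zeta'}D_\zeta Y=O(h^{3/2}). \tag{26}
$$
The order of $t$ and $t'$ was not used, so (25) and (26) also hold with primed and unprimed quantities exchanged.

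Since $D'U=0$ by causality, two applications of (15) give
$$
\mathbb E\{UU'F\}=\mathbb E\{DD'F+hV'DF+hVD'F+(h^2VV'+hDV')F\}. \tag{27}
$$

**Step 3: the noise of the target.**  The variable $\tilde Z'$ is independent of the past at time $t'$, and $UU'$ is determined before time $t$. Therefore
$$
\mathbb E\{\xi(t)\xi(t')\}=\mathbb E\{UU'YY'\}+h^{-1}\mathbb E\{UU'D_{\tilde Z}Y'\}. \tag{28}
$$
Until time $t+\theta_0$, the bump of $\tilde Z$ acts only through $f_n^0$. Put $c_0(u)=(f_n^0)'(y_n(u))$ and $\Phi(u)=\int_t^uc_0$. Solving the scalar variation equation gives $D_{\tilde Z}Y'=h^2P_1P_2$, where
$$
P_1=h^{-3/2}\int\Psi\Big(\frac{u-t}h\Big)c_0(u)e^{-\Phi(u)}du,\qquad P_2=[c_0e^\Phi]_{t'}.
$$
Both factors are $O(1)$, because $\Psi$ and $\psi$ have zero integral.

As $n\ne m$, (16) and (20) give $Dy_n,D'y_n=O(h^{3/2})$ and $DD'y_n=O(h^3)$. Using the three bounded derivatives of $f_n^0$, we obtain $DP_i,D'P_i=O(h)$ and $DD'P_i=O(h^{5/2})$. Then (27) gives $|\mathbb E\{UU'P_1P_2\}|\le Kh^2$. The last term of (28) is at most $Kh^3$ in absolute value.

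**Step 4: the noise of the source.** Put $A=DY+hVY$. Identity (27) with $F=YY'$ shows that $\mathbb E\{UU'YY'\}-\mathbb E\{AA'\}$ is the mean of
$$
D'Y\,DY'+Y\,DD'Y'+Y'\,DD'Y+hV'Y\,DY'+hVY'\,D'Y+hYY'\,DV'.
$$
By (25), (26) and Step 3,
$$
|\mathbb E\{\xi(t)\xi(t')\}-\mathbb E\{AA'\}|\le K(h^3+h^2\Gamma). \tag{29}
$$

**Step 5: the noise entering the source.** Define
$$
M=\sum_{e\in\mathcal I_m^+}c_e(t-\theta)\big(\zeta_eY-D_{\zeta_e}Y\big),\qquad G=A-hM,\qquad B=G-\bar g.
$$
By (16), $M=O(1)$ and $DY=\bar g+O(h)$. Hence $\|A\|_2,\|G\|_2\le K(h+\Gamma)$. By (15),
$$
\mathbb E\{MF\}=\sum_e\mathbb E\big\{Y\,D_{\zeta_e}\big(c_e(t-\theta)F\big)\big\}. \tag{30}
$$
The bump of $\zeta_e$ vanishes at every argument of $c_e(t-\theta)$ that involves its node. Indeed, the argument for input $e$ is the left endpoint of its support, and any other is at least $\theta_0$ from that endpoint. Thus $D_{\zeta_e}c_e(t-\theta)=O(h^{3/2})$.

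Step 1 gives $D_{\zeta'}c_e(t-\theta)=O(h^{3/2})$ and $D_{\zeta'}\zeta_e=0$. With (25) and (26), it follows that $D_{\zeta'}M=O(h)$ and
$$
\|D_\zeta A'\|_{3/2}+\|D_{\zeta'}G\|_{3/2}\le K(h^2+h^{3/2}\Gamma).
$$
Now $AA'-GG'=hMA'+hGM'$. Applying (30) to the first term and its primed version to the second gives
$$
|\mathbb E\{AA'\}-\mathbb E\{GG'\}|\le K(h^3+h^2\Gamma).
$$
Together with (29), this proves (8).

**Step 6: regularity of $B$.** By (22),
$$
B=(DY-\bar g)+h\sum_ec_e(t-\theta)\,D_{\zeta_e}Y+O(h^{3/2}).
$$
Insert (17) in $DY$ and (16) in $D_{\zeta_e}Y$, and freeze the coefficients of node $n$ at time $t$. The first term of (17) produces exactly $\bar g$. Each remaining leading term is a product of two coefficients and a window integral of a bump or of its primitive. These integrals do not depend on $t$, since the bumps move with $t$. We obtain
$$
B(t)=h\sum_i\lambda_i\,c_{e_i}(t)\,c_{e_i'}(t+\tau_i)+O(h^{3/2}),
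$$
with at most $K$ terms, where $|\lambda_i|\le K$ and $|\tau_i|\le1$ are deterministic and independent of $t$. The coefficients are bounded and have increments $O(\sqrt s)$. Hence $B=O(h)$, and $B(t+s)-B(t)=O(h\sqrt s)$ for $s\ge h$. ∎

## Appendix C: Proof of Lemma 2

Fix $t$, and let $\lambda=\ell_*/K_0\le\theta_0/2$, where $K_0$ has the same form as $K$ and is chosen below. For $e\in\mathcal I_n$, define
$$
z_e=\frac{2w_{m_e}(t-\theta_e)-w_{m_e}(t-\theta_e-\lambda)-w_{m_e}(t-\theta_e+\lambda)}{\sqrt{2\lambda}}.
$$
By A1, these are independent standard Gaussian variables. The noise is the sum of a part $\mathbf w^0$ independent of $\mathbf z$ and, for each $e$, a tent on node $m_e$. This tent is centered at $t-\theta_e$, with half-width $\lambda$ and height $\sqrt{\lambda/2}\,z_e$.

Let $\mathbf x^0$ be the value of $\mathbf x_n(t)$ when (2) is driven by $\mathbf w^0$. The mean value theorem and the pathwise bound for (14) give
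$$
\mathbf x_n(t)=\mathbf x^0+\sqrt{\lambda/2}\,(\mathbf z+\mathbf z'),\qquad|\mathbf z'|\le K\lambda|\mathbf z|.
$$

Condition on $\mathbf w^0$ and the history. Taylor's formula gives
$$
g(\mathbf x^0+\sqrt{\lambda/2}\,\mathbf v)=P(\mathbf v)+r(\mathbf v),\qquad
|r(\mathbf v)|+|\nabla r(\mathbf v)|\le K\gamma(1+|\mathbf v|)^3,
$$
where $P$ has degree at most $\lfloor\beta\rfloor-1\le3$. Here we used $\lambda^{(\beta-1)/2}\le\gamma$. Let $P_*\le L$ be the largest absolute coefficient of $P$.

Each monomial coefficient is a combination, with bounded weights, of at most $d+1$ Hermite coefficients. In conditional $L^2$ norm, we therefore have
$$
P_*\le K\|P(\mathbf z)\|_2,\qquad \|P(\mathbf z+\mathbf z')-P(\mathbf z)\|_2\le K\lambda P_*.
$$
The constants so far do not depend on $K_0$. Choose $K_0$ large enough to absorb the second bound into the first. Removing the conditioning then gives
$$
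\|P_*+\gamma\|_2\le K\nu(t). \tag{31}
$$

The Taylor expansion also yields, at every point $\mathbf x$,
$$
|\nabla g(\mathbf x)|\le K\ell_*^{-1/2}(P_*+\gamma)\big(1+|\mathbf x-\mathbf x^0|/\sqrt\lambda\big)^3.
$$
For $u\ne0$, apply this on the segment from $\mathbf x_n(t)$ to $\mathbf x_n(t+u)$, and put
$$
H=\big(1+|\mathbf z|+|\mathbf x_n(t+u)-\mathbf x_n(t)|/\sqrt{|u|}\big)^4.
$$
Since $|u|\le K_0\lambda$, both $\sqrt{\ell_*}\,|\nabla g(t)|$ and $\sqrt{\ell_*/|u|}\,|g(t+u)-g(t)|$ are at most $K(P_*+\gamma)H$.

The drifts are bounded, so $H^{1/4}$ has Gaussian tails at scale $K$. Because $K$ may contain powers of $\log(4/\gamma)$, it can be chosen so that $\|H\mathbf 1_{H>K}\|_2\le\gamma$. Using $P_*\le L$ and (31),
$$
\|(P_*+\gamma)H\|_2\le K\|P_*+\gamma\|_2+(L+1)\gamma\le K\nu(t).
$$
Both inequalities of the lemma follow. ∎
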